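# The Exact Exponent of the Random-Facet Simplex Algorithm on Combinatorial Cubes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gärtner proved that the Random-Facet simplex algorithm takes at most $e^{2\sqrt n}$ expected pivot steps on any linear program over a combinatorial $n$-cube, and on any abstract objective function on the $n$-cube. Matoušek's abstract examples force about $e^{\sqrt{2n}}$ steps, but Gärtner showed that the linear programs among them are solved in $O(n^2)$ expected steps.

We prove that the constant 2 in the exponent is exact, already for linear programs. For all large $n$ we construct a linear program over a combinatorial $n$-cube, and a start vertex, such that Random-Facet takes at least
$$\exp\bigl(2\sqrt n-O(n^{5/12}\log^7 n)\bigr)$$
pivot steps with probability $1-o(1)$. This also improves Matoušek's lower bound in the abstract setting.

We further give the sharp form of Gärtner's quadratic bound. On linear programs in Matoušek's class, the worst-case expected number of pivot steps lies between $\gamma\binom n2$ and $\gamma\binom n2+n$, where $\gamma=2\ln2-1$.

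## 1 Introduction

This section fixes the terminology, states the results, and ends with the algorithm.

**Cubes and orientations.** A *combinatorial $n$-cube* is a polytope with the face lattice of $[0,1]^n$. We label its vertices by $\{0,1\}^n$ and add labels modulo 2. For $S\subseteq[n]$, the face $(v,S)$ consists of the vertices that agree with $v$ outside $S$. The coordinates in $S$ are *free*.

A linear function is *generic* if its values at the vertices are distinct. Directing each edge towards its better endpoint then gives an acyclic orientation in which every face has a unique sink, written $\operatorname{sink}(v,S)$. Orientations obtained in this way are *linearly inducible*. An *abstract objective function* is any ordering of the vertices that gives every face a unique sink.

**Known bounds.** Random-Facet is due to Kalai [8] and to Matoušek, Sharir and Welzl [11]. Gärtner [5, Theorem 2.3] proved that for every abstract objective function, a call on a $k$-dimensional face takes at most
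$$\sum_{\ell=1}^k\frac1{\ell!}\binom k\ell\le e^{2\sqrt k}-1 \tag{1}$$
expected pivot steps. Matoušek [10] found abstract examples with $\Theta(e^{\sqrt{2n}}/n^{1/4})$ expected steps. The main new result of [5], Theorem 5.3, is that the linearly inducible Matoušek orientations need at most $\frac32\binom n2+2$ expected steps. That paper asks for the true behavior on linearly inducible cube orientations.

Friedmann, Hansen and Zwick [4] later proved a lower bound of $\exp(\tilde\Omega(n^{1/3}))$ for linear programs with $n$ inequalities. Recently, Hansen and Zwick [7] gave a different algorithm for abstract cubes that uses $e^{\sqrt{(2+o(1))n}}$ expected queries. To our knowledge, no lower bound for Random-Facet on cubes with a constant above $\sqrt2$ has been published, even in the abstract setting.

**Results.** Our main theorem determines the constant.

**Theorem 1.1** *For every sufficiently large $n$, there are a linear program over a combinatorial $n$-cube, with generic objective function, and a start vertex from which Random-Facet takes at least*
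$$\exp\bigl(2\sqrt n-O(n^{5/12}\log^7n)\bigr)$$
*pivot steps with probability $1-o(1)$.*

Together with (1), this shows that the worst-case expectation is $e^{(2-o(1))\sqrt n}$, both for linear programs over cubes and for abstract objective functions. In particular, the algorithm of [7] has a strictly smaller worst-case exponent than Random-Facet.

The second theorem replaces the constant $\frac32$ in [5, Theorem 5.3] by the optimal one.

**Theorem 1.2** *Let $\gamma=2\ln2-1\approx0.386$. On every linearly inducible Matoušek orientation of the $n$-cube, and from every start vertex, Random-Facet takes at most $\gamma\binom n2+n$ expected pivot steps. On the Klee–Minty cube, started opposite the sink, it takes at least $\gamma\binom n2$.*

**Methods and their origins.** We count pivot steps by a variant of Gärtner's fingerprints [5]. In Matoušek's examples, each element of a potential fingerprint costs a factor $\frac12$, which explains the constant $\sqrt2$. To remove this loss, we let every pivot redirect the objective function to coordinates that are almost certainly at their wrong value. The order of importance of the coordinates therefore changes during the run. A small circuit, evaluated by $o(n)$ extra coordinates, manages this order.

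Several ingredients have precedents. Our random linear maps extend Matoušek's random matrices, and are standard universal hash functions [1]. Replicating gadgets to protect them against random choices is an idea from [4]. Fearnley and Savani [2] simulated circuits with the simplex method under Dantzig's rule. Lemma 3.4 is a special case of the duality between cube programs and linear complementarity problems; see [9]. Computing parity by repeated folding is the sawtooth construction familiar from neural networks [12].

**The Random-Facet algorithm.** The following procedure returns $\operatorname{sink}(v,S)$. Each move from $v'$ to $v'+\mathbf e_i$ is a pivot step.

**Algorithm 1.3**

```
Random-Facet(v, S):
  IF S = ∅ THEN RETURN v
  choose i ∈ S uniformly at random
  v' := Random-Facet(v, S \ {i})
  IF the edge in direction i is outgoing at v' THEN
    RETURN Random-Facet(v' + e_i, S)
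  ELSE RETURN v'
```

## 2 Computation Trees

This section collects three facts that hold for every abstract objective function. Call $i\in S$ *idle* in $(v,S)$ if no directed path from $v$ within the face uses direction $i$. The first fact is the distributional form of [5, Theorem 2.4].

**Lemma 2.1** *If $i$ is idle in $(v,S)$, the calls on $(v,S)$ and $(v,S\setminus\{i\})$ produce identically distributed pivot sequences.*

**Proof.** Use induction on $|S|$, and then on the number of vertices better than $v$. If the call on $(v,S)$ chooses $i$, it runs the call on $(v,S\setminus\{i\})$ and stops. Otherwise its choice is uniform in $S\setminus\{i\}$, and $i$ is idle in both recursive calls. By induction we may delete $i$ from both. □

In the second recursive call of Algorithm 1.3, $i$ is idle, because $v'+\mathbf e_i$ is better than the entire opposite facet. From now on we make that call on $(v'+\mathbf e_i,S\setminus\{i\})$.

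The calls form a *computation tree*, with first calls as left children and second calls as right children. Its number of leaves, $X(v,S)$, is one more than the number of pivot steps.

**Definition 2.2** *Give the elements $i\in S$ independent uniform* times *$\tau_i$ from an interval. List a set $T\subseteq S$ as $t_1,\dots,t_\ell$ by increasing time. Put $v^0=v$ and*
$$u^k=\operatorname{sink}\bigl(v^{k-1},\{i\in S:\tau_i>\tau_{t_k}\}\bigr),\qquad v^k=u^k+\mathbf e_{t_k}.$$
*The set $T$ is* admissible *if, for every $k$, direction $t_k$ is outgoing at $u^k$. The empty set is admissible.*

**Lemma 2.3** *$\mathbb EX(v,S)$ equals the expected number of admissible sets.*

**Proof.** Condition on the element $i$ of smallest time, and let $v'=\operatorname{sink}(v,S\setminus\{i\})$. The admissible sets avoiding $i$ are those of $(v,S\setminus\{i\})$. Admissible sets containing $i$ exist only if direction $i$ is outgoing at $v'$, and then they correspond to those of $(v'+\mathbf e_i,S\setminus\{i\})$. So both quantities obey the same recursion, with value 1 for $S=\emptyset$. □

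**Lemma 2.4** *Let $X=X(v,S)$, $k=|S|$ and $F=e^{2\sqrt k}$. Then*
$$\operatorname{prob}\bigl(X\ge\tfrac12\mathbb EX\bigr)\ge\frac{\mathbb EX}{4(1+kF)}.$$

**Proof.** We show $\mathbb EX^2\le(1+kF)\,\mathbb EX$ by induction on $k$. Given the first choice, $X=X'+X''$ is a sum of independent leaf counts, where $X''=0$ if there is no second call. Their means are at most $F$ by (1), so
$$2\,\mathbb EX'\,\mathbb EX''\le F(\mathbb EX'+\mathbb EX'').$$
Adding the inductive bounds for the two squares proves the claim. The lemma now follows from the Paley–Zygmund inequality. □

## 3 Linear Programs That Evaluate Circuits

Here we construct linear programs in which a circuit decides the preferred value of each of $N\ge2$ *main* coordinates. These coordinates are partitioned into $M$ *blocks*. The *parity* of a block is its number of ones modulo 2.

**Definition 3.1** *A* probe circuit *is a sequence of Boolean gates $1,\dots,Q$ of two kinds.*

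*(i) A NOR gate takes any set of earlier gates as inputs. The empty NOR is 1.*

*(ii) A* probe *$g$ has a block $B$ and an earlier gate $f(g)$, its* trigger*. If the trigger is 1, the probe* reads *$B$ and its value is the parity of $B$. Otherwise its value is 0.*

*For $u\in\{0,1\}^N$, put $\chi_i(u)=1$ if the block containing $i$ is read on input $u$, and $\chi_i(u)=0$ otherwise.*

In the *ideal model*, direction $i$ is outgoing at $u$ exactly if $u_i\ne\chi_i(u)$. Thus blocks that are read prefer ones, and all others prefer zeros. Every face has a unique ideal sink, given by the following rule.

> **Sink rule.** Set all free coordinates to 1 and evaluate the circuit. Then reset the free coordinates of the unread blocks to 0.

Resetting unread blocks changes no gate, so the rule gives a sink. Conversely, any ideal sink agrees, on every block it reads, with the vector whose free coordinates are all 1. It therefore produces the same gate values and is the result of the rule. Definition 2.2 now also defines *ideally admissible* sets.

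The linear program has additional coordinates, arranged in *chains*. A chain has positions $1,\dots,2R$, grouped into the $R$ *pairs* $\{2l-1,2l\}$. A pair is free if both of its coordinates are.

**Definition 3.2** *A face $(v,S)$ with current vertex $v$ is* clean *if every chain has a free pair, and $v$ is zero at all positions after the first free pair of that chain.*

**Theorem 3.3** *For every probe circuit and every $R\ge1$, there is a linear program over a combinatorial cube with the following properties. Its objective function is generic. Its coordinates are the main coordinates and $Q+2M\lceil\log_2N\rceil$ chains. If $(v,S)$ is clean and $u=\operatorname{sink}(v,S)$, then*

*(i) $(u,S)$ is clean;*

*(ii) a main direction, free or not, is outgoing at $u$ exactly if it is ideally outgoing at the main part of $u$.*

The geometric input is the next lemma.

**Lemma 3.4** *Let $q\in\mathbb R^n$, and let $W$ be an $n\times n$ matrix with $|W_{ij}|\le1/(3n)$. The feasible region of*
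$$\text{maximize }q^Tx\quad\text{subject to}\quad \mathbf 0\le x\le\mathbf 1+W^Tx$$
*is a combinatorial cube. Label a vertex by $v$, where $v_i=1$ if the $i$-th upper bound is tight. For each $v$, the system*
$$z=q+Wy,\qquad y_i=v_iz_i\quad(i\in[n]) \tag{2}$$
*has a unique solution. Leaving $v$ in direction $i$ changes the objective function by a positive multiple of $(1-2v_i)z_i$.*

**Proof.** Feasible points satisfy $\|x\|_\infty\le3/2$, so every upper bound is at least $1/2$. Hence the two constraints for $x_i$ are never both tight. For each $v$, the equations $x_i=v_i(1+(W^Tx)_i)$ have a unique solution by contraction. It has norm at most $3/2$ and is therefore feasible. These points are all the vertices, and their incidences with the constraints are those of the cube.

System (2) also has a unique solution by contraction. With the slacks $\sigma=\mathbf 1+W^Tx-x$, substituting $q=z-Wy$ gives
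$$q^Tx=y^T\mathbf 1+\sum_{i:v_i=0}z_ix_i-\sum_{i:v_i=1}z_i\sigma_i.$$
Along the edge in direction $i$, only the $i$-th of these terms changes. □

**Proof of Theorem 3.3.** We specify (2) by writing each $z_i$ as an affine function of $y$, using small parameters $\delta,\eta>0$.

*The system.* Each chain has an *input* $a$, specified below. Indexing its coordinates by position, put
$$z_k=a\cdot[k\text{ odd}]-k\eta-\sum_{l<k}y_l, \tag{3}$$
where $[\cdot]$ denotes an indicator. The *output* of the chain is $\sum_ky_k$.

There is one chain for each gate $g$, with output $o_g$. All main coordinates $i$ of a block $B$ have
$$z_i=z_B:=\sum_{\text{probes }g\text{ of }B}o_{f(g)}-\delta^Q/2.$$
Let $\nu=\lceil\log_2N\rceil$ and $U_{B,\nu}=\delta\sum_{i\in B}y_i$. For $j=\nu-1,\dots,0$, introduce two *parity chains* with inputs
$$\pm\bigl(U_{B,j+1}-2^j\delta z_B\bigr),$$
and let $U_{B,j}$ be the sum of their outputs. Finally, the input of the chain of gate $g$ is
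$$a_g=\begin{cases}\delta^g-\sum_{f\in I}\delta^{g-f}o_f,&g\text{ a NOR with input set }I,\\[2pt] \delta^{g-f(g)}o_{f(g)}-2U_{B,0},&g\text{ a probe of }B.\end{cases}$$

*Scaling.* Number the $n$ coordinates as follows: parity chains by decreasing $j$, then gate chains by increasing $g$, then the main coordinates. Within a chain, follow the positions. With $C=2NQ$ and $\delta\le1$, all coefficients satisfy $|W_{ij}|\le C$. The only nonzero ones with $j\ge i$ come from $U_{B,\nu}$ and from $2^j\delta z_B$, and these are at most $C\delta$ in absolute value.

Set $\varepsilon=1/(3nC)$ and $\delta=\varepsilon^n$. Multiplying $q_i,y_i,z_i$ by $\varepsilon^i$ preserves all signs and replaces $W_{ij}$ by $\varepsilon^{i-j}W_{ij}$, of absolute value at most $1/(3n)$. So Lemma 3.4 gives a linear program whose orientation is described by the signs of our system.

Only $q$ depends on $\eta$. Choose $\eta$ so small that, at every vertex, each $z_i$ that is nonzero for $\eta=0$ keeps its sign. Then perturb $q$ to a generic vector, again preserving all nonzero signs. This is the final program.

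Let $u$ be the sink of a clean face in this program. At $u$, every free coordinate satisfies $y_i=\max(z_i,0)$ in both unperturbed systems, the one with our chosen $\eta$ and the one with $\eta=0$.

*Chains compute positive parts.* Fix a chain, and write $a^+=\max(a,0)$ and $s_k=y_1+\dots+y_k$. By (3), $s_k$ equals $s_{k-1}$ if $u_k=0$, and $a[k\text{ odd}]-k\eta$ if $u_k=1$. If $k$ is free, $s_k$ is the larger of these two numbers. Thus the first free pair $\{2l-1,2l\}$ ensures
$$s_{2l}\ge a^+-2l\eta.$$
Take $\eta>0$ and consider $k>2l$ in increasing order. If $s_{k-1}=s_{2l}$, then $z_k\le-\eta$. Hence $u_k=0$, by optimality if $k$ is free and by cleanness otherwise. So $s_k=s_{2l}$ again, and (i) follows.

For the rest of the proof, take $\eta=0$. Every $s_k$ lies in $\{0,a\}$, so the output $s_{2R}=s_{2l}$ is exactly $a^+$. In particular, all outputs are nonnegative.

*Gates are evaluated correctly.* Suppose $z_B>0$, and let $B$ contain $c$ ones. The numbers $x_j=U_{B,j}/(\delta z_B)$ satisfy $x_\nu=c$ and $x_j=|x_{j+1}-2^j|$. So $x_j\in\{0,\dots,2^j\}$, and $x_1$ has the parity of $c$. It follows that
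$$U_{B,0}=\delta z_B\cdot[c\text{ even}]. \tag{4}$$

We show by induction that $o_g$ is $\delta^g$ times the Boolean value of $g$. This is immediate for a NOR gate. For a probe with trigger value 0, we have $a_g\le0$. If its trigger is 1, then $z_B\ge\delta^{f(g)}/2>0$. By (4), $a_g=\delta^g$ for odd $c$, and $a_g\le\delta^g-\delta^{f(g)+1}\le0$ for even $c$.

Therefore $z_B>0$ if $B$ is read, and $z_B=-\delta^Q/2$ otherwise. These signs survive both perturbations, which proves (ii). □

Cleanness is preserved when a main coordinate is flipped. It is also preserved when $S$ shrinks, provided every chain keeps a free pair. This gives the form in which we use the theorem.

**Corollary 3.5** *Start from a clean face, and follow a path of the computation tree that turns right only at main coordinates. As long as every chain has a free pair, all faces on the path are clean, and the main coordinates obey the ideal model. In particular, an ideally admissible set $T$ is admissible if every chain has a free pair whose two times exceed all times in $T$.*

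## 4 The Core Construction

This section gives a circuit with the desired number of ideally admissible sets, on average over a random *key*. Let $m$ be a large integer and $L=m^2$.

The circuit works in $m^5$ *phases*, each with $L$ *slots*. The phases are grouped into $m^4$ *epochs* of $m$ consecutive phases. For every epoch and every $s\in[L]$ there is a *pool* of $m+1$ blocks, each of size $b\ge m^5$. Every phase also has $m$ blocks of size one, its *barriers*. These are the *core coordinates*.

Each phase uses one new block from each pool of its epoch. If phase $r$ is the $j$-th phase of its epoch, each of these pools has $\mu_r=m+2-j$ unused blocks when the phase begins.

For each phase $r$, the key contains a bit $\beta_r$, a barrier number $\iota_r\in\mathbb Z_m$, and the coefficients of affine functions
$$h_{r,s}(p_1,\dots,p_{s-1})=\alpha_{r,s,0}+\sum_{j<s}\alpha_{r,s,j}\,p_j\in\mathbb Z_{\mu_r},\qquad s\in[L].$$
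The key has $O(m^9)$ entries. If the key is uniform, the values of $h_{r,s}$ at two distinct 0/1 vectors are independent and uniform. Indeed, their difference contains some coefficient with multiplier $\pm1$ and does not contain the constant term.

**Algorithm 4.1**

```
Core(key):
  FOR r = 1, ..., m^5 DO
    FOR s = 1, ..., L DO
      among the blocks of pool s of the current epoch not yet read,
        read block number h_{r,s}(p_1, ..., p_{s-1})
      p_s := parity of that block
    END
    IF p_L ≠ β_r THEN STOP
    read barrier number ι_r of phase r
    IF its value is 1 THEN STOP
  END
```

This is a probe circuit with $O(m^9\log m)$ gates. Each of the $m^7$ slots needs at most $m^2$ modular additions, a count through $m+1$ flags marking the used blocks, and $m+1$ probes. A bit recording whether the procedure has stopped enters all later triggers.

**Theorem 4.2** *Let $(v,S)$ be a face on the core coordinates such that $v$ is zero on $S$. Suppose that every pool block has at least $m^5$ free coordinates, and every phase has a free barrier. Choose the key uniformly, and independently choose uniform times in $[0,1]$. Then the expected number of ideally admissible sets whose times are all below $1-1/m$ is at least*
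$$\exp\bigl(2m^6-O(m^5\log m)\bigr).$$

The idea is as follows. A pivot changes a parity, and so it redraws the blocks read in all later slots of its phase. A newly drawn block was probably unread just before the pivot, so its free coordinates are at 0 and now prefer 1. The barrier keeps the circuit from disturbing later phases. Blocks that are passed over remain available to those phases.

**Proof.** Designate a free barrier $c_r$ for each phase. A *plan* consists of:

- a block $B_{r,s}$ of the appropriate pool for every phase and slot, all these blocks being distinct;
- for every phase $r$, slots $s_1<\dots<s_m=L$ and free coordinates $t_{r,k}\in B_{r,s_k}$, for $k\in[m]$.

The number of plans is at least
$$\prod_r\mu_r^L\binom{L-1}{m-1}m^{5m}. \tag{5}$$
The times *fit* the plan if they increase along the sequence
$$t_{1,1},\dots,t_{1,m},c_1,\ t_{2,1},\dots,t_{2,m},c_2,\ \dots,\ c_{m^5}$$
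and are all below $1-1/m$ on it. With $J=(m+1)m^5$, this has probability $(1-1/m)^J/J!$.

Fix a plan and fitting times. Run the recursion of Definition 2.2 in the ideal model for $T=\{t_{r,k}\}$, whether or not its flips are along outgoing edges. We expose the key phase by phase and define what it means for a phase to *succeed*. If phases $1,\dots,r$ succeed, the vertex reached after flipping $t_{r,m}$ will have these properties.

(a) All flips so far were along outgoing edges. On this vertex, the circuit passes phases $1,\dots,r$, reading exactly their planned blocks and designated barriers there.

(b) A coordinate that is still free is 1 exactly if it lies in a planned pool block of these phases.

(c) The vertex depends only on the key entries of these phases.

For $r=0$, the start vertex has these properties. Assume that the first $r-1$ phases have succeeded. We drop the index $r$ from $t,h,\mu$. Let $v^0$ be the current vertex, $u^k$ the sink belonging to $t_k$, and $v^k=u^k+\mathbf e_{t_k}$.

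We first require that $\iota_r$ selects $c_r$, which has probability $1/m$. The earlier designated barriers are no longer free when $t_1$ is reached. By (a), (b) and the sink rule, the circuit therefore passes the first $r-1$ phases in the same way on every $u^k$. It stops at the end of phase $r$, because $c_r$ is still free.

Let $B^k_s$ and $p^k_s$ be the block and parity found in slot $s$ of phase $r$ on input $u^k$. The restriction of $u^k$ to pool $s$ is determined by $B^k_s$ and the restriction of $v^{k-1}$ to that pool. By induction on $s$, all the parities $p^1_s,\dots,p^m_s$ are determined once $h_1,\dots,h_s$ are known. We can thus expose these functions one at a time.

For a slot $s$, define $k(s)$ by $s_{k(s)-1}<s\le s_{k(s)}$, where $s_0=0$. Let $G_s$ be the event that
$$B^{k(s)}_s=B_{r,s},$$
and, in case $s=s_k$ with $k\ge2$, that also $B^{k-1}_s\ne B_{r,s}$.

**Claim.** *Suppose $G_1,\dots,G_s$ hold, and put $k=k(s)$. Then $B^{k'}_s=B_{r,s}$ for all $k'\ge k$. For $k'>k$, we have $p^{k'}_s=p^k_s$ if $s<s_k$, and $p^{k'}_s=1-p^k_s$ if $s=s_k$.*

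*Proof of the claim.* By induction on $s$, the parities in slots before $s$ are the same for all $k'\ge k$. Hence the same block is read in slot $s$ for all these $k'$. Its free coordinates are 1 in $u^k$ and stay 1. The only possible change in this block is the flip of $t_k$, which lies in it exactly if $s=s_k$. This proves the claim.

Now condition on $h_1,\dots,h_{s-1}$, and suppose $G_1,\dots,G_{s-1}$ hold. The arguments at which $h_s$ is evaluated are then determined. If $s=s_k$ with $k\ge2$, the arguments for $u^{k-1}$ and $u^k$ differ in position $s_{k-1}$, by the claim. In that case $G_s$ has probability $\mu^{-1}(1-\mu^{-1})$. For all other slots it has probability $\mu^{-1}$.

Last, we require $\beta_r\ne p^m_L$, which has conditional probability $1/2$. The phase succeeds if all these requirements are met. Its conditional probability of success is therefore
$$\frac1{2m}\,\mu_r^{-L}\,(1-1/\mu_r)^{m-1}. \tag{6}$$

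We check (a)–(c) after a success. The block containing $t_k$ is read on $u^k$, so direction $t_k$ is outgoing if $t_k$ has value 0 in $v^{k-1}$. For $k=1$ this holds by (b). For $k\ge2$, the coordinate $t_k$ was free when $u^{k-1}$ was computed, and its block was unread on $u^{k-1}$ by $G_{s_k}$. So its value is 0 again.

By the claim, the blocks read in phase $r$ on $u^m$ are the planned ones. The circuit then stops without reading $c_r$, so $c_r$ has value 0. Flipping $t_m$ changes $p_L$ to $\beta_r$, and on $v^m$ the circuit reads $c_r$ and passes it. This proves (a). Property (b) follows from the sink rule for $u^m$. Property (c) holds because no $u^k$ lets the circuit enter a later phase.

For a given key and given times, distinct fitting plans that succeed in all phases give distinct sets $T$. Indeed, $T$ determines the final vertex, which by (a) determines all planned blocks, and hence the plan. Multiplying (5), the probability of fitting, and the probabilities (6), we find that the expectation in the theorem is at least
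$$\Pi=\frac{(1-1/m)^J}{J!}\prod_{r=1}^{m^5}\left[\frac{m^{5m}}{2m}\binom{L-1}{m-1}(1-1/\mu_r)^{m-1}\right]. \tag{7}$$
The appendix shows that $\ln\Pi\ge2m^6-O(m^5\log m)$. □

## 5 The Lower Bound with High Probability

We now prove Theorem 1.1. A short binary counter placed in front of the core gives the algorithm many independent attempts at it. The key for each attempt is generated by the algorithm's own random choices.

**The instance.** Put
$$\lambda=\lceil\ln m\rceil,\qquad D=m^5\lambda^4,\qquad \Delta=\lambda^3/m^6,\qquad\theta=D\Delta=\lambda^7/m,\qquad\theta'=\theta+2/m.$$
Use pool blocks of size $b=\lceil(m^5+m^4)/(1-\theta')\rceil$.

Add blocks $A_{j,p}$ of size $\lceil m^6/\lambda\rceil$, for $j\in[D+1]$ and $p\in\{0,1\}$. Also add two families $K_0,K_1$ of *seed blocks*, each block of size $m\lambda^2$. Each family has $\lceil12\log_2m\rceil$ blocks per key entry. Their parities form a binary number, which is reduced modulo the size of the range of that entry.

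**Algorithm 5.1**

```
p := 0
FOR j = 1, ..., D DO
  read A_{j,p};  p := its parity
END
read all blocks of K_p and compute the key from their parities
read A_{D+1,p}
IF its parity is 1 THEN Core(key)
```

This circuit has $O(m^9\lambda^2)$ gates and $O(m^9\lambda)$ blocks. Apply Theorem 3.3 with $R=20m^2\lambda$. There are $O(m^9\lambda^2)$ chains, and the number of coordinates outside the pools is $O(m^{11}\lambda^3)$. The total dimension $n_m$ satisfies
$$m^{12}\le n_m\le m^{12}+O(m^{11}\lambda^7). \tag{8}$$
We start Random-Facet at $\mathbf 0$ with all coordinates free. This face is clean.

**The counter.** *Level $j$* consists of $A_{j,0}$ and $A_{j,1}$. Level $D+1$ also contains the seed blocks. Call $(v,S)$ *open at level $j$* if, on input $v$, the free coordinates of the blocks read before level $j$ are all 1, and those of the blocks read at level $j$ are all 0. The initial face is open at level 1, and shrinking $S$ preserves openness.

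**Lemma 5.2** *In the ideal model, let $(v,S)$ be open at level $j\le D$. Let $i$ be a free coordinate of the block read at level $j$, and let $u$ be the sink of $(v,S\setminus\{i\})$. Then direction $i$ is outgoing at $u$, and $(u+\mathbf e_i,S\setminus\{i\})$ is open at level $j+1$.*

**Proof.** By the sink rule, the same blocks are read on $u$ and $v$ up to and including level $j$. Their free coordinates are 1 in $u$, while $u_i=0$. So direction $i$ is outgoing. Flipping $i$ changes the parity at level $j$. The blocks now read at level $j+1$ were unread on $u$, so their free coordinates are 0. □

**Paths in the computation tree.** We attach times to the tree. The root is entered at time 0. A node entered at time $t$ draws independent uniform numbers from $(t,1]$ for its free coordinates and chooses the coordinate with the smallest number. Its children are entered at that time.

This does not change the algorithm. Along any path whose turns depend only on the past, the times at which the coordinates are chosen are independent and uniform in $[0,1]$. The reason is that independent uniform variables, conditioned to exceed $t$, are again independent and uniform.

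Let $I_j=((j-1)\Delta,j\Delta]$. For $\omega\in\{1,2\}^D$, define a path as follows. During $I_j$, consider the block read at level $j$ on the vertex that is current when $I_j$ begins. Turn right at the $\omega_j$-th of its coordinates chosen during $I_j$, if this is possible. Make left turns everywhere else. Let $\mathcal N_\omega$ be the node that is current at time $\theta$.

Let $\mathcal E$ be the following event for a family of independent uniform times.

1. For $j\le D$, each $A_{j,p}$ has at least two times in $I_j$.
2. Each $A_{D+1,p}$ has at least two times in $(\theta+1/m,\theta']$.
3. Times exceeding $\theta'$ occur for at least $m^5$ coordinates of each pool block, at least one barrier of each phase, and both coordinates of at least $R/2$ pairs of each chain.
4. At least half the times of each seed block exceed $\theta$. In total, at most $m^{12}+C'm^{11}\lambda^3$ times exceed $\theta$.

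Here $C'$ is a sufficiently large constant. Chernoff bounds and a union bound give $\operatorname{prob}(\mathcal E)=1-o(1)$. In item 1, each count has mean at least $\lambda^2$. In item 3, the count for a pool block has mean at least $m^5+m^4$. In item 4, the pools contribute $m^{12}+O(m^{11})$ to the mean.

Call $\omega$ *good* if, given the history of its path up to time $\theta$, the conditional probability of $\mathcal E$ is at least $1/2$. By Markov's inequality, each $\omega$ is good with probability $1-o(1)$, uniformly in $\omega$. A second application shows that, with probability $1-o(1)$, at least $2^{D-1}$ sequences are good.

If $\omega$ is good, items 1 and 4 hold, and every chain still has a free pair at time $\theta$. By Corollary 3.5 and Lemma 5.2, all $D$ right turns are made, and $\mathcal N_\omega$ is clean and open at level $D+1$. Distinct good sequences separate at the first level where they differ, so their subtrees are disjoint.

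**Lemma 5.3** *If $\omega$ is good and $\mathcal N_\omega=(v,S)$, then $\mathbb EX(v,S)\ge\exp(2m^6-O(m^5\lambda))$.*

**Proof.** We count admissible sets, using times in $(\theta,1]$. Condition on which non-seed coordinates have times at most $\theta'$, and on those times. With probability at least $1/2$, items 2 and 3 hold. Assume that they do.

Let $A_{D+1,p}$ and $K_p$ be the blocks read at level $D+1$ on $v$. Consider the first two coordinates of $A_{D+1,p}$ in the interval of item 2. As in Lemma 5.2, either can be the first element of an admissible set. The numbers of ones of $A_{D+1,p}$ at the two corresponding sinks differ by one. Let $t^*$ be the coordinate for which this number is even. Its identity and its time do not depend on the seed times.

At the sink belonging to $t^*$, the core is unread, so all free core coordinates are 0. After $t^*$ is flipped, the core is run. All blocks read before the core now have their free coordinates at 1. These blocks, and hence the key, stay unchanged under further flips of core coordinates.

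Next we show that the key is nearly uniform. Every seed block of $K_p$ has at least $m\lambda^2/2$ coordinates in $S$, all with value 0 in $v$. Such a coordinate stays 0 if its time precedes that of $t^*$, and becomes 1 otherwise. The first alternative occurs independently for these coordinates, with a probability $\pi\in[1/m,1/2]$. So the seed parities are independent, and each takes either value with probability at least
$$\tfrac12\bigl(1-(1-2\pi)^{m\lambda^2/2}\bigr)\ge\tfrac12\bigl(1-e^{-\lambda^2}\bigr).$$
Reduction modulo a number at most $m+1$ loses a further factor of at most $1-(m+1)m^{-12}$ per key entry. There are $O(m^9\lambda)$ seed bits and $O(m^9)$ entries. For large $m$, every key therefore has at least half its uniform probability.

The core part of the face at time $\theta'$ does not depend on the seed times, and it satisfies the hypotheses of Theorem 4.2. The remaining core and chain times are independent of the key. Rescale them from $(\theta',1]$ to $[0,1]$.

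A given chain lacks a free pair with both rescaled times above $1-1/m$ with probability at most
$$(1-m^{-2})^{R/2}\le m^{-10}.$$
So, with probability at least $1/2$ and independently of the core, every chain has such a pair. Then Corollary 3.5 shows that $\{t^*\}\cup T$ is admissible for every set $T$ counted in Theorem 4.2. We have lost three factors of $1/2$, and Lemma 2.3 completes the proof. □

**Proof of Theorem 1.1.** Condition on the computation tree up to time $\theta$, and suppose that at least $2^{D-1}$ sequences are good. Their subtrees are independent runs of Random-Facet. By item 4, each starts on a face with
$$2\sqrt{|S|}\le2m^6+O(m^5\lambda^3).$$
By Lemmas 2.4 and 5.3, each of these runs makes at least $\exp(2m^6-O(m^5\lambda))$ pivot steps with probability at least $\exp(-O(m^5\lambda^3))$. Since $D=m^5\lambda^4$, at least one of them does so with probability $1-o(1)$.

Given a large $n$, take the largest $m$ with $n_m\le n$. By (8),
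$$m^6\le\sqrt n\le m^6+O(m^5\lambda^7).$$
Take the product of our cube with $n-n_m$ intervals, extend the objective function generically, and start each new coordinate at its better end. The new coordinates are idle, so Lemma 2.1 shows that they do not affect the distribution of the pivot count. The stated bound follows. □

## 6 Linearly Inducible Matoušek Orientations

This section proves Theorem 1.2. A Matoušek orientation is given by an invertible upper-triangular matrix $A$ over $GF(2)$. Direction $j$ is outgoing at $v$ exactly if $w_j=1$, where $w=Av$.

We use one result of Gärtner [5, Lemma 5.1]: if the orientation is linearly inducible, then every row of $A^{-1}$ has at most one off-diagonal one. Call the column of that entry the *parent* of the row. This defines a forest, as in Weber and Gärtner [13], and $w_j$ is the sum of the $v_i$ on the path from the root to $j$.

For the Klee–Minty cube the forest is a single path. That case was analyzed by Gärtner, Henk and Ziegler [6], who gave an exact formula for the expectation. We derive a formula that can be maximized over all forests and start vertices.

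Fix a start vertex and a coordinate $j$. Rename the path from the root to $j$ as $1,\dots,d$. Let $w_1,\dots,w_d$ be the initial values on this path, and extend them by $w_i=0$ for $i\le0$ and $w_i=w_d$ for $i>d$. For $h\ge1$, put
$$N_h=|\{p\in\mathbb Z:w_p\ne w_{p+h}\}|,\qquad\kappa_h=\frac2{h(h+1)(h+2)}.$$

**Lemma 6.1** *The expected number of admissible sets with last element $j$ is $\sum_{h\ge1}\kappa_hN_h$.*

**Proof.** Suppose $t$ is the next element of a set. Let $p$ be its nearest proper ancestor with a later time, or a virtual root with value $w_p=0$ if there is none. At the next sink, $p$ has $w$-value 0, and the coordinates below $p$ down to $t$ are unchanged. So direction $t$ is outgoing there exactly if the current values $w_p$ and $w_t$ differ.

After a pivot at $t$, the free coordinates with $w$-value 1 are exactly the free descendants of $t$. Hence a later element $t'$ can follow $t$ exactly if it is a descendant of $t$ and its time exceeds all other times on the path from $t$ to $t'$.

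An admissible set ending in $d$ thus lies on the path $1,\dots,d$. Its first element $t$ must meet the condition in the first paragraph. Its other elements form an arbitrary set of left-to-right maxima of $\tau_t,\dots,\tau_d$, subject to containing $d$.

For $0\le p<t$, let $\Psi(p,t)$ be the expectation of the number of these choices times the indicator that $\tau_t=\max(\tau_{p+1},\dots,\tau_t)$. In the sequence $\tau_{p+1},\dots,\tau_d$, the positions $i$ are left-to-right maxima independently, with probabilities $1/(i-p)$. So $\Psi(p,d)=1/(d-p)$, and for $t<d$,
$$\Psi(p,t)=\frac1{t-p}\prod_{i=t+1}^{d-1}\Bigl(1+\frac1{i-p}\Bigr)\frac1{d-p}=\frac1{(t-p)(t-p+1)}.$$
By telescoping,
$$\Psi(p,t)=\sum_{p'\le p}\kappa_{t-p'}\quad(t<d),\qquad\Psi(p,d)=\sum_{p'\le p}\sum_{t'\ge d}\kappa_{t'-p'}.$$
The contribution of the event that the nearest later ancestor is exactly $p$ is $\Psi(p,t)-\Psi(p-1,t)$ for $p\ge1$, and $\Psi(0,t)$ for $p=0$. Summing over the pairs with $w_p\ne w_t$ gives $\sum_{p'<t'}\kappa_{t'-p'}[w_{p'}\ne w_{t'}]$, as claimed. □

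**Proof of Theorem 1.2.** Partial fractions give
$$\sum_h\kappa_h=\tfrac12,\qquad\sum_hh\kappa_h=1,\qquad\sum_{h\text{ odd}}\kappa_h=\gamma,\qquad\sum_{h\text{ odd}}h\kappa_h=1-\gamma.$$
The values $w_p,\dots,w_{p+h}$ are all equal unless $1-h\le p\le d-1$. Also, among $w_p,w_{p+1},w_{p+h}$, at most two pairs differ. Hence
$$N_h\le d+h-1,\qquad\text{and for even }h,\quad N_h\le2(d+h-1)-N_1-N_{h-1}.$$

Substitute the second inequality into $\sum\kappa_hN_h$ for all even $h$. The remaining coefficients are positive: that of $N_h$ is $\kappa_h-\kappa_{h+1}$ for odd $h\ge3$, and that of $N_1$ is $\kappa_1-\kappa_2-(\frac12-\gamma)=\gamma-\frac14$. We may therefore apply the first inequality to them, obtaining
$$\sum_h\kappa_hN_h\le\sum_{h\text{ odd}}\kappa_h(d+h-1)+\sum_{h\text{ even}}h\kappa_h=\gamma(d-1)+1.$$
In a forest on $n$ nodes, the numbers $d-1$ sum to at most $\binom n2$. Lemmas 2.3 and 6.1 give the upper bound.

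On the Klee–Minty cube with $v=(1,\dots,1)$, the values $w_0,\dots,w_d$ alternate. So $N_h\ge d-h+1$ for odd $h$, and
$$\sum_h\kappa_hN_h\ge\gamma(d+1)-(1-\gamma)\ge\gamma(d-1).$$
Summing over $d=1,\dots,n$ gives the lower bound. □

## 7 Discussion

The worst-case expected numbers of pivot steps of Random-Facet on $n$-cubes are now as follows.

| Orientations | Linearly inducible | All |
|---|---|---|
| Matoušek's class | $(2\ln2-1)\binom n2+O(n)$ | $\exp(\Theta(\sqrt n))$, by [5, 10] |
| Abstract objective functions | $e^{(2-o(1))\sqrt n}$ | $e^{(2-o(1))\sqrt n}$ |

The advantage of linear programs found in [5] is thus a feature of Matoušek's class. Over all cubes, no property of linear programming can lower the leading constant in the exponent of (1).

We have not optimized the error term, and we do not know whether (1) is attained up to a polynomial factor. Our lower bound concerns Random-Facet only. It would be interesting to know whether Theorem 3.3 also gives sharp bounds for the algorithm of [7]. For algorithms that may query arbitrary vertices of an abstract cube, a recent lower bound is $n^{\Omega(\log n)}$ [3].

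## Appendix

We estimate the quantity $\Pi$ in (7). By Stirling's formula,
$$\ln\binom{m^2-1}{m-1}\ge\ln\frac{(m^2-m)^m}{m\cdot m!}=m\ln m+m-O(\log m).$$
The factors $\frac{m^{5m}}{2m}\binom{L-1}{m-1}$ of all phases therefore contribute at least $6m^6\ln m+m^6-O(m^5\log m)$ to $\ln\Pi$.

Within an epoch, $\mu_r$ runs through $2,\dots,m+1$, so $\prod(1-1/\mu_r)=1/(m+1)$. Over all epochs, the factors $(1-1/\mu_r)^{m-1}$ contribute $-(m-1)m^4\ln(m+1)=-O(m^5\log m)$.

Finally, $J=m^6+m^5$ gives
$$\ln\frac{(1-1/m)^J}{J!}\ge-6m^6\ln m+m^6-O(m^5\log m).$$
Adding the three contributions yields $\ln\Pi\ge2m^6-O(m^5\log m)$.
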